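\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\xb}{\bar{x}}

\title{A Short Proof of an Output Feedback Design Theorem\\
for Linear Systems with Sporadic Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A design theorem of Merco, Ferrante, Sanfelice, and Pisu is revisited. It concerns linear time-invariant plants whose output is sampled at intervals lying between two positive bounds. From any solution of a set of matrix inequalities, it builds a plant-order controller and a holding device that yield global exponential stability and a prescribed $\mathcal{L}_2$ gain. A short, self-contained proof is given, with the same hypotheses and conclusions. In suitable coordinates, the blocks of the inequalities are the coefficients of the closed-loop equations, so each of the two main inequalities only has to be evaluated at one vector. The same coordinates show that, once one scalar parameter is fixed, the nonconvex hypotheses of the theorem are equivalent to linear matrix inequalities.
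\end{abstract}

\section{Introduction}

\subsection{Background}
When a sensor communicates over a network, its measurements reach the controller at irregular times \cite{survey}. Such loops can be studied as delay systems \cite{fridman}, as impulsive systems \cite{briat}, or as hybrid systems \cite{goebel}. Between two measurements, the controller may be fed by a dynamic prediction of the output in place of its last value \cite{karafyllis}.

In \cite{merco}, Merco, Ferrante, Sanfelice, and Pisu design such a holding device jointly with a dynamic output feedback controller. Their main result, \cite[Theorem~2]{merco}, is proved in three layers. An abstract Lyapunov property is shown to imply stability and performance. Analysis inequalities on the closed-loop matrices are shown to imply that property. Finally, the design inequalities are converted into the analysis inequalities by the change of variables of \cite{scherer,masubuchi}. The same route is followed for output regulation in \cite{basu}. For impulsive systems, Holicki and Scherer \cite{holicki} shorten the conversion by keeping the Lyapunov matrix in factored form.

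The design conditions contain a nonconvex constraint $FF_i=I$. It is treated in \cite{merco} by the cone complementarity iteration of \cite{elghaoui}, whose outcome has to be checked afterwards. In \cite{basu}, which builds on the conference paper \cite{acc}, the corresponding constraint is replaced by a sufficient linear one.

\subsection{Contribution}
This paper proves \cite[Theorem~2]{merco} directly from the equations of motion. Its contributions are the following.
\begin{itemize}
\item We show that the design variables form a descriptor realization of the closed loop; see \eqref{eq:descriptor}. This follows by applying the controller formula to the controller's own state and input.
\item We obtain the Lyapunov inequalities by substituting this realization into the two design inequalities. The proof does not compute the closed-loop matrices or the blocks of the Lyapunov matrix, and it does not invert the controller formula. It needs no determinant identity and no Schur complement lemma. The intermediate conditions of \cite{merco} are recovered as by-products.
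\item We show that, for each fixed value of the scalar parameter $\delta$, the constraint $FF_i=I$ can be removed without loss, leaving linear matrix inequalities (LMIs). The proof of the theorem does not use this fact.
\end{itemize}

Several ingredients are borrowed. The Lyapunov function is that of \cite{merco}, and its timer-dependent term comes from \cite{ferrante}. The interpolation in the timer and the standard integration argument in the Appendix are also found in these two papers. The matrix $\Phi$, the controller formula, and identity \eqref{eq:key} belong to the classical change of variables \cite{scherer,masubuchi}; see also the appendix of \cite{holicki}. What we add is to use them as state coordinates for the whole sampled loop, holding device included.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:stability} gives a Lyapunov criterion. Section~\ref{sec:design} contains the theorem, its proof, and its convex form. Section~\ref{sec:example} gives an example that can be checked by hand.

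\subsection{Notation}
We write $\mathsf{S}_+^n$ for the symmetric positive definite $n\times n$ matrices, $\He(A)$ for $A+A^\top$, and $\bullet$ for a block determined by symmetry. The vector $(a,b)$ is $a$ stacked above $b$. The Euclidean norm is $|\cdot|$, and $|x|_\cA$ is the distance from $x$ to a set $\cA$. Solutions of hybrid systems are understood as in \cite{goebel}. They are indexed by time $t$ and by the number $j$ of jumps, and are called complete if their domain is unbounded. Inputs are measurable and locally essentially bounded. The $\mathcal{L}_2$ norm $\|\cdot\|_2$ is taken with respect to $t$, over the interval on which the solution is defined.

\section{Problem Statement and Solution Outline}
\label{sec:problem}

\subsection{System Description}
The plant is
\begin{equation}\label{eq:plant}
\dot x_p=A_px_p+B_pu+W_pd,\qquad y=C_px_p,\qquad y_o=C_{op}x_p,
\end{equation}
with state $x_p\in\R^{n_p}$, control $u\in\R^{n_u}$, disturbance $d\in\R^{n_d}$, and regulated output $y_o$. The output $y\in\R^{n_y}$ is received only at times $t_1,t_2,\dots$ such that $0\le t_1\le T_2$ and $T_1\le t_{k+1}-t_k\le T_2$, where $0<T_1\le T_2$.

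\subsection{Outline of the Control Scheme}
The scheme of \cite{merco} consists of a controller with state $x_c\in\R^{n_p}$ and a holding device with state $\hat y\in\R^{n_y}$:
\begin{equation}\label{eq:controller}
\dot x_c=A_cx_c+B_c\hat y,\qquad u=C_cx_c+D_c\hat y,\qquad \dot{\hat y}=H\hat y+Ex_c .
\end{equation}
At each time $t_k$, the state $\hat y$ is reset to $y$.

\subsection{Hybrid Modeling}
Let $\xb:=(x_p,x_c)$ and $\eta:=C_px_p-\hat y$, and let $\tau$ be the time left until the next measurement. Put $C_o:=[C_{op}\ \ 0]$, so that $y_o=C_o\xb$. The closed loop has state $x:=(\xb,\eta,\tau)$ in $\cC:=\R^{2n_p+n_y}\times[0,T_2]$. It flows in $\cC$ according to \eqref{eq:plant}, \eqref{eq:controller}, and $\dot\tau=-1$. When $\tau=0$, it jumps according to
\begin{equation}\label{eq:jump}
\xb^+=\xb,\qquad \eta^+=0,\qquad \tau^+\in[T_1,T_2].
\end{equation}
A dot denotes the derivative along the flow, regarded as a function of $(x,d)\in\cC\times\R^{n_d}$. With $\cA:=\{0\}\times\{0\}\times[0,T_2]$, we have $|x|_\cA=|(\xb,\eta)|$ on $\cC$.

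\begin{problem}\label{prob}
Given $\gamma>0$, choose the matrices in \eqref{eq:controller} so that, for some $\kappa,\lambda,\alpha>0$:
\begin{enumerate}
\item[(P1)] every maximal solution $\phi$ with $d=0$ is complete and satisfies $|\phi(t,j)|_\cA\le\kappa e^{-\lambda(t+j)}|\phi(0,0)|_\cA$ on its domain;
\item[(P2)] every solution pair $(\phi,d)$ satisfies $\|y_o\|_2\le\alpha|\phi(0,0)|_\cA+\gamma\|d\|_2$.
\end{enumerate}
\end{problem}

\section{Stability Analysis}
\label{sec:stability}
The only fact about hybrid systems that we need is the following standard criterion.

\begin{lemma}\label{lem}
Let $\sV$ be continuously differentiable and nonincreasing at the jumps \eqref{eq:jump}. Suppose that, for some $c_1,c_2,c_3>0$ and all $(x,d)\in\cC\times\R^{n_d}$,
\begin{equation}\label{eq:lyap}
c_1|x|_\cA^2\le\sV(x)\le c_2|x|_\cA^2,\qquad
\dot\sV\le-c_3|x|_\cA^2-|y_o|^2+\gamma^2|d|^2 .
\end{equation}
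Then (P1) and (P2) hold.
\end{lemma}
The short proof is in the Appendix.

\section{Controller Design}
\label{sec:design}

\subsection{Quadratic Design Conditions}
The design variables are
\begin{gather*}
X,Y\in\mathsf{S}_+^{n_p},\qquad P_2,Q,O\in\mathsf{S}_+^{n_y},\qquad R,F,F_i\in\mathsf{S}_+^{2n_p},\qquad \gamma_1,\gamma_2>0,\\
K\in\R^{n_p\times n_p},\quad L\in\R^{n_p\times n_y},\quad M\in\R^{n_u\times n_p},\quad N\in\R^{n_u\times n_y},\quad J\in\R^{n_y\times n_y},\quad Z\in\R^{n_y\times n_p},
\end{gather*}
and a nonsingular $V\in\R^{n_p\times n_p}$. As in \cite{merco}, set
\begin{gather*}
\Theta:=\begin{bmatrix}Y&I\\ I&X\end{bmatrix},\qquad
\Phi:=\begin{bmatrix}Y&I\\ V^\top&0\end{bmatrix},\qquad
\cM_{12}:=\begin{bmatrix}P_2C_pA_p-JC_p&\ -Z\end{bmatrix},\\
\Lambda:=\begin{bmatrix}A_pY+B_pM&A_p+B_pNC_p\\ K&XA_p+LC_p\end{bmatrix},\qquad
\Pi:=-\begin{bmatrix}B_pN\\ L\end{bmatrix},\qquad
\Xi:=\begin{bmatrix}W_p\\ XW_p\end{bmatrix}.
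\end{gather*}
Note that $\Phi$ is nonsingular because $V$ is.

\begin{theorem}[{\cite[Theorem~2]{merco}}]\label{thm}
Let $\delta,\gamma>0$ and $0<T_1\le T_2$. Suppose that the design variables satisfy
\begin{subequations}\label{eq:hyp}
\begin{gather}
\Theta\succ0,\qquad Q\prec O,\qquad \gamma_1+\gamma_2\le\gamma^2,\label{eq:h1}\\
R\prec F_i,\qquad FF_i=I,\label{eq:h2}\\
\widehat\cM_1:=\begin{bmatrix}
\He(\Lambda)&\Pi&\Xi&\Phi^\top&\Phi^\top C_o^\top\\
\bullet&-Q&0&0&0\\
\bullet&\bullet&-\gamma_1I&0&0\\
\bullet&\bullet&\bullet&-F&0\\
\bullet&\bullet&\bullet&\bullet&-I
\end{bmatrix}\preceq0,\label{eq:h3}\\
\widehat\cM_2(\tau):=\begin{bmatrix}
e^{\delta\tau}(\He(J)-\delta P_2)+O&e^{\delta\tau}\cM_{12}&e^{\delta\tau}P_2C_pW_p\\
\bullet&-R&0\\
\bullet&\bullet&-\gamma_2I
\end{bmatrix}\preceq0\quad\text{for }\tau\in\{0,T_2\}.\label{eq:h4}
\end{gather}
\end{subequations}
Then:
\begin{enumerate}
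\item[(i)] $I-XY$ is nonsingular, and hence so is the unique matrix $U$ with $XY+UV^\top=I$.
\end{enumerate}
Moreover, with the gains
\begin{subequations}\label{eq:gains}
\begin{gather}
\begin{bmatrix}A_c&B_c\\ C_c&D_c\end{bmatrix}=
\begin{bmatrix}U^{-1}&-U^{-1}XB_p\\ 0&I\end{bmatrix}
\begin{bmatrix}K-XA_pY&L\\ M&N\end{bmatrix}
\begin{bmatrix}V^{-\top}&0\\ -C_pYV^{-\top}&I\end{bmatrix},\label{eq:g1}\\
E=C_pB_pC_c+P_2^{-1}Z,\qquad H=C_pB_pD_c+P_2^{-1}J,\label{eq:g2}
\end{gather}
\end{subequations}
the following hold.
\begin{enumerate}
\item[(ii)] Let $P_1:=\Phi^{-\top}\Theta\Phi^{-1}\succ0$, $\sV_1:=\xb^\top P_1\xb$, and $\sV_2:=e^{\delta\tau}\eta^\top P_2\eta$. On $\cC\times\R^{n_d}$,
\begin{subequations}\label{eq:diss}
\begin{align}
\dot\sV_1+\xb^\top F_i\xb-\eta^\top Q\eta+|y_o|^2-\gamma_1|d|^2&\le0,\label{eq:d1}\\
\dot\sV_2+\eta^\top O\eta-\xb^\top R\xb-\gamma_2|d|^2&\le0.\label{eq:d2}
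\end{align}
\end{subequations}
\item[(iii)] The gains solve Problem~\ref{prob}.
\end{enumerate}
\end{theorem}

Item (ii) is the assertion of \cite{merco} that its analysis conditions hold, written in terms of quadratic forms; see Remarks~\ref{rem:prop} and~\ref{rem:property}.

\begin{proof}
\textbf{Proof of (i).} If $(I-XY)a=0$, then $\Theta\,(a,-Ya)=0$, so $a=0$.

\smallskip\noindent
\textbf{The closed loop in new coordinates.} Write $\xb=\Phi\xi$ with $\xi=(a,b)$, that is, $x_p=Ya+b$ and $x_c=V^\top a$. Since $XY+UV^\top=I$,
\begin{equation}\label{eq:key}
\Theta\xi=(x_p,\ Xx_p+Ux_c).
\end{equation}
We claim that the flow satisfies
\begin{subequations}\label{eq:descriptor}
\begin{align}
\Theta\dot\xi&=\Lambda\xi+\Pi\eta+\Xi d,\label{eq:f1}\\
P_2\dot\eta&=J\eta+\cM_{12}\xb+P_2C_pW_pd.\label{eq:f2}
\end{align}
\end{subequations}
Apply \eqref{eq:g1} to $(x_c,\hat y)$. Its rightmost factor produces $(a,v)$, where $v:=\hat y-C_pYa=C_pb-\eta$. The other two factors then give
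\[
u=Ma+Nv,\qquad U\dot x_c=(K-XA_pY)a+Lv-XB_pu .
\]
Together with the plant equation, this yields
\begin{align*}
\dot x_p&=A_p(Ya+b)+B_p(Ma+Nv)+W_pd,\\
X\dot x_p+U\dot x_c&=Ka+XA_pb+Lv+XW_pd .
\end{align*}
By \eqref{eq:key} and $v=C_pb-\eta$, these are the two rows of \eqref{eq:f1}.

Next, \eqref{eq:g2} says that $\dot{\hat y}=C_pB_pu+P_2^{-1}(J\hat y+Zx_c)$. The control therefore cancels in $\dot\eta=C_p\dot x_p-\dot{\hat y}$:
\[
P_2\dot\eta=P_2C_p(A_px_p+W_pd)-J(C_px_p-\eta)-Zx_c .
\]
This is \eqref{eq:f2}.

\smallskip\noindent
\textbf{Proof of (ii).} We have $\sV_1=\xi^\top\Theta\xi$. Evaluate \eqref{eq:h3} at $z_1:=(\xi,\eta,d,F_i\xb,y_o)$. Using \eqref{eq:f1}, $\Phi\xi=\xb$, and $FF_i=I$,
\[
0\ge z_1^\top\widehat\cM_1z_1
=2\xi^\top\Theta\dot\xi-\eta^\top Q\eta-\gamma_1|d|^2+\xb^\top F_i\xb+|y_o|^2 ,
\]
which is \eqref{eq:d1}. Since $\widehat\cM_2(\tau)$ is affine in $e^{\delta\tau}$, inequality \eqref{eq:h4} extends to all $\tau\in[0,T_2]$. Evaluate it at $z_2:=(\eta,\xb,d)$. Using \eqref{eq:f2},
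\[
0\ge z_2^\top\widehat\cM_2(\tau)z_2
=e^{\delta\tau}\big(2\eta^\top P_2\dot\eta-\delta\eta^\top P_2\eta\big)+\eta^\top O\eta-\xb^\top R\xb-\gamma_2|d|^2 ,
\]
which is \eqref{eq:d2} because $\dot\tau=-1$.

\smallskip\noindent
\textbf{Proof of (iii).} Let $\sV:=\sV_1+\sV_2$. A jump preserves $\sV_1$ and sets $\sV_2$ to zero. The first part of \eqref{eq:lyap} holds because $P_1,P_2\succ0$ and $1\le e^{\delta\tau}\le e^{\delta T_2}$. Adding \eqref{eq:d1} and \eqref{eq:d2} gives
\[
\dot\sV\le-\xb^\top(F_i-R)\xb-\eta^\top(O-Q)\eta-|y_o|^2+\gamma^2|d|^2 .
\]
Since $F_i-R\succ0$ and $O-Q\succ0$, Lemma~\ref{lem} applies.
\end{proof}

\begin{remark}\label{rem:prop}
Write the flow as $\dot{\xb}=\mathbb{A}\xb+\mathbb{B}\eta+\mathbb{V}d$ and $\dot\eta=\mathbb{J}\xb+\mathbb{H}\eta+\mathbb{W}d$.\footnote{Equations \eqref{eq:plant}--\eqref{eq:controller} give $\mathbb{H}=H-C_pB_pD_c$. The arXiv version of \cite{merco} prints the opposite sign. This is a misprint, since its design formula for $H$ matches the sign used here.} The left sides of \eqref{eq:d1} and \eqref{eq:d2} are quadratic forms in $(\xb,\eta,d)$ and $(\eta,\xb,d)$, with matrices
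\[
\begin{bmatrix}\He(P_1\mathbb{A})+F_i+C_o^\top C_o&P_1\mathbb{B}&P_1\mathbb{V}\\ \bullet&-Q&0\\ \bullet&\bullet&-\gamma_1I\end{bmatrix},\qquad
\begin{bmatrix}e^{\delta\tau}(\He(P_2\mathbb{H})-\delta P_2)+O&e^{\delta\tau}P_2\mathbb{J}&e^{\delta\tau}P_2\mathbb{W}\\ \bullet&-R&0\\ \bullet&\bullet&-\gamma_2I\end{bmatrix}.
\]
Item (ii) says that both are negative semidefinite. Together with \eqref{eq:h1} and \eqref{eq:h2}, these are the conditions of \cite[Proposition~1]{merco}, with $S=F_i$.
\end{remark}

\begin{remark}\label{rem:property}
Property~1 of \cite{merco} asks for continuously differentiable $\sV_1(\xb)$ and $\sV_2(\eta,\tau)$, bounded above and below by positive multiples of $|\xb|^2$ and $|\eta|^2$ respectively,\footnote{Only $\tau\in[0,T_2]$ matters. To have the bounds for all real $\tau$, as written in \cite{merco}, continue $e^{\delta\tau}$ outside this interval as a smooth function lying between two positive constants.} such that
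\[
\dot\sV_1\le-\rho_1(\xb)+\rho_2(\eta)+\rho_3(\xb,d),\qquad
\dot\sV_2\le-\sigma_1(\eta)+\sigma_2(\xb)+\sigma_3(d).
\]
Here $\rho_1,\sigma_1$ are positive definite, $\rho_3+\sigma_3\le\gamma^2|d|^2-|y_o|^2$, and, for some $k>0$, $\rho_1-\sigma_2\ge k|\xb|^2$ and $\sigma_1-\rho_2\ge k|\eta|^2$. Item (ii) has this form: $\rho_1,\rho_2,\sigma_1,\sigma_2$ are the quadratic forms of $F_i,Q,O,R$, while $\rho_3=\gamma_1|d|^2-|y_o|^2$ and $\sigma_3=\gamma_2|d|^2$. For any pair with this property, quadratic or not, $\sV_1+\sV_2$ satisfies the hypotheses of Lemma~\ref{lem}. Thus \cite[Theorem~1]{merco} follows as well.
\end{remark}

\subsection{An Exact LMI Formulation}
The terms of \eqref{eq:diss} involving $F_i$ and $R$, and the term $\cM_{12}\xb$ in \eqref{eq:f2}, are still written in the coordinate $\xb$. Writing them in $\xi$ removes the nonconvex constraint. Introduce variables $\widetilde R,\widetilde S\in\mathsf{S}_+^{2n_p}$ and $\widetilde Z\in\R^{n_y\times n_p}$, and put
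\[
\Psi:=C_{op}\begin{bmatrix}Y&I\end{bmatrix},\qquad
\widetilde\cM_{12}:=\begin{bmatrix}\widetilde Z&\ P_2C_pA_p-JC_p\end{bmatrix}.
\]
Let $\widetilde\cM_2(\tau)$ be $\widehat\cM_2(\tau)$ with $(\cM_{12},R)$ replaced by $(\widetilde\cM_{12},\widetilde R)$. For fixed $\delta$ and $T_2$, the conditions \eqref{eq:h1} and
\begin{equation}\label{eq:lmi}
\widetilde R\prec\widetilde S,\qquad
\begin{bmatrix}
\He(\Lambda)+\widetilde S&\Pi&\Xi&\Psi^\top\\
\bullet&-Q&0&0\\
\bullet&\bullet&-\gamma_1I&0\\
\bullet&\bullet&\bullet&-I
\end{bmatrix}\preceq0,\qquad
\widetilde\cM_2(0)\preceq0,\qquad \widetilde\cM_2(T_2)\preceq0
\end{equation}
are LMIs. They do not involve $V$, $F$, $F_i$, $R$, or $Z$.

\begin{proposition}\label{prop}
Fix $\delta,\gamma,T_2>0$ and any nonsingular $V$. The relations
\begin{equation}\label{eq:change}
\widetilde S=\Phi^\top F_i\Phi,\qquad \widetilde R=\Phi^\top R\Phi,\qquad
\widetilde Z=(P_2C_pA_p-JC_p)Y-ZV^\top,\qquad F=F_i^{-1},
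\end{equation}
with all other variables unchanged, define a bijection between the solutions of \eqref{eq:hyp} with this $V$ and the solutions of \eqref{eq:h1} and \eqref{eq:lmi}.
\end{proposition}
\begin{proof}
Since $\Phi$ and $V$ are nonsingular, \eqref{eq:change} can be solved uniquely for $F_i$, $R$, $Z$, and $F$. It preserves positive definiteness and turns $R\prec F_i$ into $\widetilde R\prec\widetilde S$. Moreover, $C_o\Phi=\Psi$ and $\cM_{12}\Phi=\widetilde\cM_{12}$. Hence the $4\times4$ block matrix in \eqref{eq:lmi} is the Schur complement of the block $-F\prec0$ in $\widehat\cM_1$, and $\widetilde\cM_2(\tau)$ is congruent to $\widehat\cM_2(\tau)$ through $\operatorname{diag}(I,\Phi,I)$.
\end{proof}

\begin{remark}
For a given $\delta$, one LMI feasibility problem thus replaces the cone complementarity iteration, and one may always take $V=I$. The search over $\delta$ remains, and the conditions are still only sufficient for Problem~\ref{prob}.
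\end{remark}

\section{Numerical Example}
\label{sec:example}
Consider $\dot x_p=u+d$ and $y=y_o=x_p$, with $T_2=\ln2$, $\delta=1$, and $\gamma=6$. Take
\begin{gather*}
Y=1,\quad X=2,\quad K=-1,\quad L=M=-2,\quad N=J=\widetilde Z=0,\\
\widetilde S=2\widetilde R=I,\quad Q=4,\quad O=5,\quad P_2=10,\quad \gamma_1=5,\quad \gamma_2=31 .
\end{gather*}
Then \eqref{eq:h1} and $\widetilde R\prec\widetilde S$ hold. By Schur complements, the remaining inequalities in \eqref{eq:lmi} reduce to
\[
\frac15\begin{bmatrix}-9&2\\ 2&-1\end{bmatrix}\preceq0,\qquad
5-10s+\frac{100}{31}s^2\le0\quad\text{for }s\in\{1,2\},
\]
which are true. With $V=1$ we get $U=-1$ and $Z=0$, and \eqref{eq:gains} gives
\[
\dot x_c=-5x_c+2\hat y,\qquad u=-2x_c,\qquad \dot{\hat y}=-2x_c .
\]
By Proposition~\ref{prop} and Theorem~\ref{thm}, this design solves Problem~\ref{prob} for every $T_1\in(0,\ln 2]$.

\section{Conclusion}
The design theorem of \cite{merco} follows from the descriptor equations \eqref{eq:descriptor}, two evaluations of quadratic forms, and one integration. The same equations show that, for fixed $\delta$, the nonconvexity of its hypotheses is caused only by the choice of coordinates. A numerical comparison of \eqref{eq:lmi} with the algorithm of \cite{merco} has not been carried out.

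\appendix
\begin{proof}[Proof of Lemma~\ref{lem}]
Along a solution pair $(\phi,d)$, the function $\sV\circ\phi$ is nonnegative, locally absolutely continuous during flows, and nonincreasing at jumps. Integrating \eqref{eq:lyap} up to any point $(t,j)$ of the domain gives
\[
\int_0^t|y_o|^2\le c_2|\phi(0,0)|_\cA^2+\gamma^2\int_0^t|d|^2 .
\]
Taking the supremum over $t$ and then square roots proves (P2) with $\alpha=\sqrt{c_2}$.

Now let $d=0$ and $\mu:=c_3/(2c_2)$. By \eqref{eq:lyap}, $e^{2\mu t}\sV(\phi(t,j))$ is nonincreasing, so
\[
|\phi(t,j)|_\cA\le\sqrt{c_2/c_1}\,e^{-\mu t}\,|\phi(0,0)|_\cA .
\]
Jumps are at least $T_1$ apart, so $j\le1+t/T_1$. Hence $\mu t\ge\lambda(t+j-1)$ with $\lambda:=\mu T_1/(1+T_1)$, and the bound in (P1) holds with $\kappa=e^{\lambda}\sqrt{c_2/c_1}$. Finally, the flow of $(\xb,\eta)$ is linear, so it can be continued until $\tau=0$, where a jump leads back into $\cC$. Every maximal solution is therefore complete.
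\end{proof}

\end{document}
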